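# Vanishing heterogeneity in universal Monte Carlo studies of conditional odds and risk ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimators of conditional odds ratios (OR) and risk ratios (RR) have recently been ranked over hundreds of random data-generating processes, drawn from polytopes of bounded interaction models with five binary covariates. We ask what such a study would measure with more covariates. For $m$ binary covariates and $D$ terms of order at most $k$, let $L=\log(2^m/D)$. We show that a uniformly drawn model with values in $[-1,1]$ has variance asymptotic to $1/(2L)$ when $k/\log m$ and $L$ diverge, and of order $1/m$ when $k$ is fixed. Unless $k\ge m/2-O(\sqrt m)$, effect heterogeneity and confounding therefore vanish, even though the generator is instructed to produce confounding. We then find the smallest integrated mean squared error attainable from $n=O(DL)$ observations. For growing $k$ we obtain its exact asymptotic value, which a DR-learner attains with every nuisance function set to $1/2$. For fixed $k$ and $n\ge m$, the crude two-by-two table is rate optimal.

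## 1 Introduction

Simulation is the usual way of choosing among estimators of conditional effects, and its verdict depends on the data-generating processes (DGPs) considered. To avoid hand-picked examples, Rudolph et al. (2023) proposed a universal Monte Carlo design that draws the DGP from a minimally informative prior. Ge and Díaz (2026) use this design to evaluate orthogonal learners for the conditional OR and RR. Computational cost restricts them to five binary covariates and one numerical covariate, and they anticipate larger gains from orthogonal learning in higher-dimensional applications. It is natural to ask what their experiment would find if it could be scaled up.

Random benchmarks are known to carry unintended structure (Reisach et al., 2021). Closest to our question, Linero (2024) shows that independent priors on the treatment and outcome mechanisms can concentrate the confounding bias near zero. The universal design appears protected against this, because it draws a target bias and constrains the outcome mechanism to match it. To our knowledge, its behavior with many covariates has not been studied.

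The underlying problem is geometric: how variable is a uniformly random bounded polynomial of degree $k$ on the cube? Lower bounds for the volume of such polytopes are classical (Gluskin, 1989; Ball and Pajor, 1990). Defant and Prengel (2009) estimate volumes for related spaces of polynomials, up to constants depending on the degree. The slicing theorem (Klartag and Lehec, 2025) converts volume into the geometric mean of the covariance eigenvalues, up to a constant. We need their sum, with its exact constant, and a few directions could dominate that sum while barely affecting the volume.

We make two contributions. First, we determine the asymptotic variance and volume radius of the polytope for growing $k$, and the order of the variance for fixed $k$. Second, we use these results to describe the typical DGP and the best error any estimator can achieve on it. Section 2 defines the generator, Section 3 states the results, and Sections 4 and 5 discuss their implications. Proofs are in the Supplementary Materials (Section 6).

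## 2 Preliminaries and the existing generator

We observe $n$ independent copies of $(X,T,Y)$, where $T,Y\in\{0,1\}$ and $X$ consists of $m$ binary covariates. Write $e(x)=P(T=1\mid X=x)$, $q=P(T=1)$ and $p_t(x)=P(Y=1\mid T=t,X=x)$. The target $\theta(x)$ is one of

$$ATE=p_1-p_0,\qquad \log RR=\log(p_1/p_0),\qquad \log OR=\operatorname{logit}p_1-\operatorname{logit}p_0 .$$

For $1\le k\le m$, let $V$ be the span of the interactions $\chi_S(x)=\prod_{j\in S}x_j$ with $|S|\le k$. This space does not depend on how the covariates are coded, so we take $x\in\{-1,1\}^m$. Put

$$N=2^m,\qquad D=\dim V=\sum_{j\le k}\binom mj,\qquad L=\log(N/D).$$

The symbols $\langle f,h\rangle$, $\|f\|$, $\|f\|_1$, $\bar f$ and $\operatorname{Var}f$ denote the inner product, $L_2$ and $L_1$ norms, mean and variance under the uniform law on the cube. The $\chi_S$ are orthonormal. A subscript $X$ indicates that the covariate law $P_X$ is used instead.

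### 2.1 Data-generating process

We study the generator of Ge and Díaz (2026, Section 4.1) with treatment–covariate interactions and no numerical covariate. Where their description leaves a law unspecified we take it to be flat, and we include their tolerance when deciding feasibility.

1. Draw $P_X$ uniformly from the probability simplex.
2. Draw $e$ uniformly from the elements of $V$ satisfying the positivity constraints $e\ge q/1000$ and $1-e\ge(1-q)/1000$, where $q=E_Xe$.
3. Draw a target bias $\zeta$ uniformly from $(-1/2,1/2)$.
4. Draw $(p_0,p_1)$ uniformly from the pairs in $V^2$ with values in $[0.05,0.95]$ whose confounding bias
$$CB=\frac{\operatorname{Cov}_X(e,p_1)}{q}+\frac{\operatorname{Cov}_X(e,p_0)}{1-q}$$
satisfies $|CB-\zeta|\le0.01$. If this set has no volume, reject and return to step 1.

Let $\Pi$ be the law of the resulting DGP, and $\Pi_0$ the law obtained without the constraint on $CB$. We write $\kappa=0.9$ for the width of the range of $p_t$.

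### 2.2 Metrics and regimes

Estimators are scored by $\mathrm{iMSE}(\hat\theta)=E[\|\hat\theta-\theta\|_X^2\mid \mathrm{DGP}]$. This score is random under $\Pi$, so limits in probability also describe the medians and quartiles that a simulation study reports. All limits are as $m\to\infty$. We distinguish two regimes.

- **Fixed order:** $k$ is constant, so that $L\sim m\log2$.
- **Growing order:** $k/\log m\to\infty$ and $L/\log m\to\infty$. An example is $k=\lfloor\alpha m\rfloor$ with $0<\alpha<1/2$.

## 3 Novel results

### 3.1 A typical bounded interaction model

Let $F$ be uniform on the polytope $K=\{f\in V:\|f\|_\infty\le1\}$. Define

$$H=E\operatorname{Var}F,\qquad \sigma^2=E\|F\|^2,\qquad r=\sqrt{\frac{D}{2\pi \mathrm e}}\;\operatorname{vol}(K)^{1/D}.$$

**Theorem 1 (Variance of a uniform draw).**

**(i) (All orders.)** There is a universal $c>0$ such that, for all $1\le k\le m$,
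$$\frac{c}{1+L}\le H\le\frac{2k^2}{m}.$$

**(ii) (Exact constant.)** If $k/\log m\to\infty$ and $L\to\infty$, then
$$H\sim\sigma^2\sim r^2\sim\frac1{2L}.$$
Moreover, $2L\operatorname{Var}F$ and $2L\|F\|^2$ tend to one in probability.

**(iii) (Threshold.)** $H\to0$ if and only if $L\to\infty$, or equivalently $(m/2-k)/\sqrt m\to\infty$.

In words, a draw must respect its bounds at exponentially many covariate patterns, and a typical draw does so by being nearly flat at almost all of them. In the setting of (ii), the Kullback–Leibler divergence of the uniform prior from the prior with independent $N(0,\sigma^2/D)$ coefficients is $D\log(\sigma/r)=o(D)$. The flat prior thus acts as a strong ridge prior.

### 3.2 A typical data-generating process

Let $CB_{\max}$ be the largest $|CB|$ attainable given $(P_X,e)$. Put $\gamma_{ATE}=1$, $\gamma_{\log RR}=2$ and $\gamma_{\log OR}=4$.

**Theorem 2 (Loss of confounding and heterogeneity).** Suppose $L\to\infty$.

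**(i) (Confounding.)** The total variation distance between $\Pi$ and $\Pi_0$ tends to zero, and $CB_{\max}=O_P(\sqrt H)\to0$. The probability that a draw is accepted tends to $0.02$.

**(ii) (Heterogeneity.)** $\operatorname{Var}_Xe$ and $\operatorname{Var}_X\theta$ are $O_P(H)$.

**(iii) (Exact size.)** In the growing-order regime, $\operatorname{Var}_X\theta$ and $\|\theta\|_X^2$ both equal
$$\{1+o_P(1)\}\,\frac{\gamma_\theta^2\kappa^2}{4L},$$
and $\|\theta-\gamma_\theta\,ATE\|_X^2=o_P(1/L)$.

In words, the target bias offers no protection. The propensity score becomes so flat that no outcome mechanism can produce appreciable confounding. Only targets within the tolerance of zero survive, and for these the constraint is void. In the growing-order regime, the three effect scales also merge into a single estimation problem.

### 3.3 The best attainable error

If all nuisance functions are set to $1/2$, the DR-learner pseudo-outcomes in Ge and Díaz (2026) reduce to $\gamma_\theta(2T-1)(2Y-1)$. Consider the shrunken series regression

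$$\tilde\theta(x)=\frac{\gamma_\theta}{n+4DL/\kappa^2}\sum_{i=1}^n(2T_i-1)(2Y_i-1)\sum_{|S|\le k}\chi_S(X_i)\chi_S(x).$$

Consider also the *crude estimator*, which ignores $X$ and plugs the two arm-specific sample proportions, truncated to $[0.05,0.95]$, into the definition of $\theta$. An empty arm is assigned the proportion $1/2$.

**Theorem 3 (Optimal iMSE).** Let $n=O(DL)$. Let $\hat\theta$ be any sequence of estimators, which may even be given $P_X$ and $e$.

**(i) (Growing order.)** Define
$$R_\theta=\frac{\gamma_\theta^2}{4L/\kappa^2+n/D}.$$
For every $\varepsilon>0$, $\Pi\{\mathrm{iMSE}(\hat\theta)\le(1-\varepsilon)R_\theta\}\to0$. Furthermore, $\mathrm{iMSE}(\tilde\theta)/R_\theta\to1$ in probability.

**(ii) (Fixed order.)** We have $1/\mathrm{iMSE}(\hat\theta)=O_P(m)$. The crude estimator has iMSE $O_P(1/m+1/n)$.

In words, the growing-order benchmark is won by an estimator with no first stage, so it cannot reward nuisance estimation to leading order. If $n=o(DL)$, it is also won by discarding the data and reporting $OR\equiv1$. For fixed order, no method improves on the crude table by more than a constant factor when $m\le n=O(m^{k+1})$, although each arm has only $O(m^k)$ coefficients.

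## 4 Illustration and practical recommendations

For $k=1$, $K$ is a cross-polytope and $H=2m/\{(m+2)(m+3)\}$, so the upper bound in Theorem 1(i) is asymptotically exact. Under $\Pi_0$, $E\operatorname{Var}(ATE)=\kappa^2H/2$, which equals $0.072$, $0.032$ and $0.008$ for $m=5$, $20$ and $100$. For $k=\lfloor m/4\rfloor$ we have $L\approx0.131m$, and the variance of the conditional log OR is asymptotically about $25/m$.

We draw two recommendations.

- **Report $L$ with the interaction order.** With five binary covariates and $k=1,2,3$, its values are $1.67$, $0.69$ and $0.21$. These are far from the degenerate regime, but adding covariates at the same $k$ moves a study into it.
- **Enforce bounds through a link when scaling up.** For example, take $p_t=0.05+0.9\,\Phi(g_t)$, with independent copies $g_t$ of the Gaussian polynomial in Section 6.1. Each $p_t(x)$ is then uniform on $[0.05,0.95]$. The average correlation between covariate patterns is at most $D^{-1/2}$, so heterogeneity persists.

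## 5 Discussion

Drawing uniformly from all valid interaction models makes a strong assumption when there are many covariates. It favors nearly randomized treatments and nearly constant effects. This does not contradict the numerical findings of Ge and Díaz (2026) or their expectations for real data. It shows that enlarging the generator studied here could not test those expectations at the sample sizes of Theorem 3.

Our analysis has limitations. First, it omits the numerical covariate, whose term-specific Gaussian processes break the symmetry used in the proofs. Second, we do not find the exact constant for $2\le k=O(\log m)$, where the two bounds in Theorem 1(i) differ by a factor of order $k^2$. Third, the results concern exact uniform sampling, which software only approximates.

## 6 Supplementary Materials

### 6.1 Notation and standard facts

Positive constants $c,C$ may change from line to line. Let $g=D^{-1/2}\sum_{|S|\le k}G_S\chi_S$ with independent standard normal $G_S$. Its covariance is $\xi(x,y)=D^{-1}\sum_S\chi_S(x)\chi_S(y)$. With $P_V$ the orthogonal projection onto $V$,

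$$\xi(x,x)=1,\qquad \frac DN\sum_y\xi(x,y)^2=1,\qquad \|P_Vh\|^2=\frac D{N^2}\sum_{x,y}\xi(x,y)h(x)h(y).\tag{1}$$

The polytope $K$ is invariant under negation and under sign flips and permutations of the covariates. Hence the coefficients of $F$ are centered and uncorrelated, their variances $\lambda_S$ depend only on $|S|$, and $EF(x)^2=\sigma^2$ for every $x$. Every linear functional $Z$ of $F$ is symmetric and log-concave, so it satisfies the standard inequalities

$$EZ^2\le2(E|Z|)^2,\qquad EZ^4\le6(EZ^2)^2.\tag{2}$$

Write $\mathsf h$ for differential entropy. The maximum entropy property of the Gaussian gives, for any $V$-valued $U$ and any estimator $\hat U$,

$$\mathsf h(U\mid\text{data})\le\frac D2\log\Big(\frac{2\pi \mathrm e}{D}E\|\hat U-U\|^2\Big).\tag{3}$$

Since $\mathsf h(F)=\frac D2\log(2\pi \mathrm e r^2/D)$, it follows that $\sigma\ge r$.

### 6.2 Three lemmas

**Lemma 1 (Volume).** We have $r\ge c/\sqrt{1+L}$, and for $0<\lambda<1$,
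$$P(\operatorname{Var}F\le\lambda^2r^2)\le CD\lambda^{D-1}.\tag{4}$$
If $k\ge2$ and $L\ge1$, then $r\ge \mathrm e^{-5/L}(2L+4\log L)^{-1/2}$.

*Proof.* We follow the method of Gluskin (1989). For a centered Gaussian vector, the probability of a symmetric box is at least the product of the marginal probabilities (Šidák, 1967). Thus, for $b^2\ge2$,
$$P(g\in bK)\ge(1-\mathrm e^{-b^2/2})^N\ge\exp(-2N\mathrm e^{-b^2/2}).$$
The density of $g$ at $f$ is $(D/2\pi)^{D/2}\exp(-D\|f\|^2/2)$. Taking $b^2=2L+2$ and bounding the density by its maximum gives $r\ge \mathrm e^{-3/2}/b$.

The event in (4) lies in the product of $\{|\bar f|\le1\}$ and a $(D-1)$-dimensional ball of radius $\lambda r$. That product has volume at most $2\sqrt{\mathrm e}\,(2\pi \mathrm e/D)^{(D-1)/2}(\lambda r)^{D-1}$. Dividing by $\operatorname{vol}K$ and using $1+L\le D$ proves (4).

For the last claim take $b^2=2L+4\log L$, so that $P(g\in bK)\ge \mathrm e^{-2D/L^2}$. The chi-square lower tail bound gives $P(\|g\|^2<1-4/L)\le \mathrm e^{-4D/L^2}$. As $D\ge m^2/2\ge L^2$, the set $bK\cap\{\|f\|^2\ge1-4/L\}$ has probability at least $\mathrm e^{-3D/L^2}$. The density on this set is at most $(D/2\pi \mathrm e)^{D/2}\mathrm e^{2D/L}$, and the claim follows. ∎

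**Lemma 2 (Decay of correlations).** If $k/\log m\to\infty$ and $L\to\infty$, then for large $m$ and every $x$,
$$\frac DN\sum_{y\ne x}|\xi(x,y)|^3\exp\Big\{\frac{2L|\xi(x,y)|}{1+|\xi(x,y)|}\Big\}\le L^{-4}.$$

*Proof.* Since $L\to\infty$, eventually $k\le m/2$. Let $A=\{i:x_i\ne y_i\}$ and let $S$ be uniform among sets of size at most $k$. Then $\xi=E(-1)^{|S\cap A|}$.

**Case $L\le m^{1/10}$.** Fix $i\in A$. Adding or removing $i$ cancels all terms except those with $|S|=k$ and $i\notin S$. Hence $|\xi|\le\rho$, where $\rho=\binom{m-1}k/D=1-2P(i\in S)$. Subadditivity of entropy gives $\log D\le m(\log2-\rho^2/2)$, so $\rho\le\sqrt{2L/m}\le\sqrt2L^{-9/2}$. By (1), the left side of the lemma is at most $\rho\, \mathrm e^{2L\rho}\le L^{-4}$.

**Case $L>m^{1/10}$.** Put $M=m+1$. We use the Krawtchouk bound of Harrow et al. (2014, Lemma 2.2): there is a universal $c_0>0$ such that, if $S'$ is a uniform $j$-subset of $\{1,\dots,M\}$, $|A|=d$ and $j,d\le M/2$, then
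$$|E(-1)^{|S'\cap A|}|\le \mathrm e^{-c_0jd/M}.$$
The left side is unchanged when $A$ is complemented.

Add the element $M$ to $S$ whenever $|S|$ and $k$ have different parities. The resulting set is uniform among subsets of $\{1,\dots,M\}$ whose size $J$ is at most $k$ and has the parity of $k$. Consequently,
$$|\xi|\le E\,\mathrm e^{-c_0Jd/M},\qquad d=\min(|A|,M-|A|)\ge1.$$
At most $\binom Md$ points $y$ share a value of $d$.

The ratio $\binom Mj/\binom M{j+1}$ is at most $1$ for $j<k$, and at most $3/5$ for $j+1\le3k/4$. Therefore $P(J<k/2)\le k(3/5)^{k/4-1}\le m^{-6}$ eventually. With $z=kd/M$, we obtain
$$|\xi|\le \mathrm e^{-c_0z/2}+m^{-6},\qquad 1-|\xi|\ge c\min(z,1).$$

Points with $z\ge z_0=(12/c_0)\log m$ have $|\xi|\le2m^{-6}$. By (1) they contribute at most $3m^{-6}$.

Each remaining point contributes at most
$$\exp\Big\{-L\frac{1-|\xi|}{1+|\xi|}\Big\}\le\exp\{-cL\min(z,1)\}.$$
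Uniformly over these points, $\log\binom Md=o\{L\min(z,1)\}$, for the following reasons.

- If $k\le m/4$, then $L\ge m/8$ by Hoeffding's inequality. For $z\le1$ we have $\log\binom Md\le zM(\log M)/k=o(Lz)$. For $1<z<z_0$ we have $d/M\le z_0/k\to0$, so $\log\binom Md=o(m)$.
- If $k>m/4$, then $z\ge1/5$ and $d=O(\log m)$, so $\log\binom Md=O(\log^2m)=o(L)$.

Each such $d$ therefore contributes at most $\binom Md^{-7}\le m^{-7}$ eventually. The total is at most $4m^{-6}\le L^{-4}$. ∎

The next lemma bounds how strongly an element of $K$ can correlate with a Gaussian polynomial and a fixed sign pattern at the same time.

**Lemma 3 (A joint width bound).** Under the conditions of Lemma 2, there is $\beta\ge\sqrt{2L-C\log L}$ such that, for large $m$ and every $s:\{-1,1\}^m\to\{-1,1\}$,
$$E\sup_{f\in K}\{\langle f,s\rangle+\beta\langle f,g\rangle\}\le1+3/L.$$

*Proof.* Let $G$ be standard normal, put $p=L^2\mathrm e^{-L}$, and choose $b$ with $P(G>b)=p$. The normal tail estimate gives $b^2\ge2L-C\log L$. Expand
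$$\phi(z)=p^{-1}1\{z>b\}=1+\beta z+R(z),$$
where $\beta=E(G\mid G>b)\ge b$ and $R$ contains the Hermite terms of degree at least two.

Let $\mu=s\,\phi(sg)=s+\beta g+sR(sg)$. Then $E\|\mu\|_1=1$. Since $\|f\|\le\|f\|_\infty\le1$ on $K$,
$$\sup_{f\in K}\langle f,s+\beta g\rangle\le\|\mu\|_1+\|P_V\{sR(sg)\}\|.$$

For standard normals $G,G'$ with correlation $\rho$, let $Q(\rho)=ER(G)R(G')$. This is a power series with nonnegative coefficients starting at $\rho^2$. For $0\le\rho\le1$, Gaussian hypercontractivity (Nelson, 1973) gives
$$Q(\rho)\le E\phi(G)\phi(G')\le\{E\phi(G)^{1+\rho}\}^{2/(1+\rho)}=p^{-2\rho/(1+\rho)}.$$
For $\rho\le1/L$ we also have $Q(\rho)\le(L\rho)^2Q(1/L)\le \mathrm e^2L^2\rho^2$. Hence
$$Q(\rho)\le \mathrm e^2L^2\rho^2\exp\{2L\rho/(1+\rho)\}\quad\text{on }[0,1],\qquad Q(1)\le1/p.$$
By (1) and Lemma 2,
$$E\|P_V\{sR(sg)\}\|^2\le\frac DN\sum_y|\xi(x,y)|\,Q(|\xi(x,y)|)\le\frac{1+\mathrm e^2}{L^2}\le\frac9{L^2}.\qquad∎$$

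### 6.3 Proof of Theorem 1

**Proof of (i).** For a small universal $\lambda$, the right side of (4) is at most $1/2$ for all $D\ge2$. Lemma 1 then gives the lower bound.

For the upper bound we control the $L_1$ influence of each covariate. Filmus et al. (2016) bound the sum of these influences by $k^2$ for every $f\in K$. We show that its mean under the uniform law is at most $k$.

Fix $i$ and write $F=U+x_iW$, where $U$ and $W$ do not involve $x_i$ and range over spaces of dimensions $D_0$ and $D_1$. Then $D_0+D_1=D$ and $mD_1\le kD$. Membership in $K$ means $|U|+|W|\le1$ pointwise.

For a nonnegative function $w$ of the other covariates, let $\Psi(w)=\operatorname{vol}\{U:|U|\le w\}^{1/D_0}$. This functional is homogeneous of degree one, invariant under sign flips, and concave by the Brunn–Minkowski inequality. Averaging over sign flips gives $\Psi(w)\le\bar w\,\Psi(1)$.

Write $W=th$ with $t\ge0$ and $\|h\|_1=1$. Given $h$, the density of $t$ on $[0,1/\|h\|_\infty]$ is proportional to $t^{D_1-1}\psi(t)^{D_0}$, where $\psi(t)=\Psi(1-t|h|)/\Psi(1)$. The function $\psi$ is concave, with $\psi(0)=1$ and $\psi(t)\le1-t$. Thus $\psi'\le-1$, and $\psi(t)/(1-t)$ is nonincreasing.

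It follows that $t$ is stochastically smaller than a $\mathrm{Beta}(D_1,D_0+1)$ variable, and
$$E\|W\|_1\le\frac{D_1}{D+1}\le\frac km.$$
By symmetry, $E|W(x)|$ does not depend on $x$. So (2) gives $\sum_{S\ni i}\lambda_S=E\|W\|^2\le2k^2/m^2$. Summing over $i$ proves the bound.

**Proof of (ii).** Put $\delta=(\log L)/L$. Lemmas 1 and 3 give $\beta r\ge1-C\delta$. We reveal $F$ gradually through Gaussian noise, which is the stochastic localization of Eldan (2013). Mikulincer (2021) uses a related process to prove stability of transport inequalities.

**Step 1 (the observation process).** Let $Z=\sqrt D\,F/r$, which has the entropy of a standard Gaussian in $V$. Observe $O_t=tZ+\tilde B_t$, where $\tilde B$ is an independent Brownian motion in $V$. Let $\mathcal F_t$ be the filtration of $O$, and put
$$A_t=\operatorname{Cov}(Z\mid\mathcal F_t),\qquad a(t)=E\operatorname{tr}A_t/D.$$
We use two standard facts, valid for any bounded centered $Z$. First, $Z=\int_0^\infty A_t\,dB_t$ for an $\mathcal F_t$-Brownian motion $B$ (see El Alaoui and Montanari, 2022). Second, $I(Z;O_t)=\frac D2\int_0^ta$ (Guo et al., 2005).

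**Step 2 (comparison with the Gaussian).** Let $a_0(t)=1/(1+t)$. We have
$$I(Z;O_t)=\mathsf h(O_t/t)-\tfrac D2\log(2\pi \mathrm e/t),$$
and $\mathsf h(O_t/t)\to\mathsf h(Z)$ as $t\to\infty$. Hence $\int_0^\infty(a-a_0)=0$.

The Itô isometry gives $a'=-E\operatorname{tr}A_t^2/D\le-a^2$ almost everywhere, so $1/a(t)-t$ is nondecreasing. Therefore $a-a_0$ is nonnegative before some $t_*\in[0,\infty]$ and nonpositive afterwards. This is the single-crossing property of Guo et al. (2011). Because $a_0$ decreases,
$$\int_0^\infty a_0(a-a_0)=\int_0^\infty\{a_0-a_0(t_*)\}(a-a_0)\ge0.$$
Writing $J_\tau=\int_\tau^\infty a^2$ and $\Delta=\int_0^\infty(a-a_0)^2$, we conclude that
$$J_0\ge1+\Delta,\qquad J_\tau\ge1-2\tau-2\Delta,\qquad a(\tau)\le1+\sqrt{\Delta/\tau}.\tag{5}$$
The second bound uses $a^2\le2+2(a-a_0)^2$ on $[0,\tau]$. The third uses $a_0\le1$ and the monotonicity of $a$.

**Step 3 (apply the width bound).** Fix $\tau\ge0$. Let $M_\tau=E(F\mid\mathcal F_\tau)$ and $s=\operatorname{sign}M_\tau$, with $\operatorname{sign}0=1$. The polynomial
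$$g_\tau=(DJ_\tau)^{-1/2}\int_\tau^\infty a(t)\,dB_t$$
has the law of $g$ and is independent of $s$. We have $E\langle F,s\rangle=E\|M_\tau\|_1$, and the Itô isometry gives $E\langle F,g_\tau\rangle=r\sqrt{J_\tau}$. Since $F\in K$, Lemma 3 yields
$$E\|M_\tau\|_1+\beta r\sqrt{J_\tau}\le1+3/L.$$
Taking $\tau=0$ and using (5) gives $\Delta\le C\delta$ and $\beta r\le1+3/L$. With Lemma 1, the latter shows that $2Lr^2\to1$. For $0\le\tau\le1/4$, the display and (5) then give
$$E\|M_\tau\|_1\le C(\tau+\delta).$$

**Step 4 (decompose the variance).** Take $\tau=L^{-3/4}$, so that $a(\tau)\le1+o(1)$ by (5). By the Hölder and Jensen inequalities, (2), and $\sigma\ge r\ge cL^{-1/2}$,
$$E\|M_\tau\|^2\le(E\|M_\tau\|_1)^{2/3}(6\sigma^4)^{1/3}\le CL^{-1/2}\sigma^{4/3}\le CL^{-1/6}\sigma^2.$$
As $\sigma^2=r^2a(\tau)+E\|M_\tau\|^2$, we obtain $\sigma^2\sim r^2$.

Finally, $\operatorname{Var}F/r^2\le\|F\|^2/r^2$. By (4), the smaller variable exceeds any fixed number below one with probability tending to one. The mean of the larger tends to one. Both therefore converge to one in $L^1$.

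**Proof of (iii).** If $L$ is bounded along a subsequence, (i) keeps $H$ away from zero. If $L\to\infty$, apply (i) when $k\le\log^2m$ and (ii) otherwise. The last equivalence follows from the central limit theorem, since $\mathrm e^{-L}=P\{\mathrm{Bin}(m,1/2)\le k\}$. ∎

### 6.4 Proof of Theorem 2

Under $\Pi_0$ we can write
$$2p_t-1=\kappa F_t,\qquad 2e-1=0.999\,F_e+0.001\,E_XF_e,$$
where $F_0,F_1,F_e$ are independent copies of $F$, independent of $P_X$. Indeed, the second map is an affine bijection of $V$, and the positivity constraints become $|F_e|\le1$.

**Proof of (i) and (ii).** For each copy, $E\operatorname{Var}_XF\le E\|F-\bar F\|_X^2=H$. Each target is a Lipschitz function of $(p_0,p_1)$ on $[0.05,0.95]^2$, so (ii) holds under $\Pi_0$.

Given $P_X$, the variable $2q-1=E_XF_e$ has a symmetric unimodal density on $[-1,1]$. Hence $1/\{q(1-q)\}=O_P(1)$, and
$$CB_{\max}\le\frac{(\operatorname{Var}_Xe)^{1/2}}{q(1-q)}=O_P(\sqrt H)\to0.$$
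Acceptance requires $|\zeta|\le0.01+CB_{\max}$. When $|\zeta|\le0.01-CB_{\max}$, the draw is accepted and the constraint is void. The acceptance probability therefore tends to $0.02$.

Moreover, $\Pi$ dominates the measure whose $\Pi_0$-density is $2(0.01-CB_{\max})_+/P(\text{accept})$. This density tends to one in $L^1(\Pi_0)$, which proves convergence in total variation. All statements in probability can now be proved under $\Pi_0$.

**Equivalence of norms.** In both regimes $\mathrm e^L\ge m^3$ eventually. Represent $P_X$ by normalized independent standard exponential weights $w_x$, all of which are below $2m$ with probability tending to one. Let $\chi(x)=(\chi_S(x))_{|S|\le k}$. After truncation at $2m$, the matrix $N^{-1}\sum_xw_x\chi(x)\chi(x)^\top$ has mean $(1-\mathrm e^{-2m})I$. Its summands are independent and positive semidefinite, with norms at most $2m\mathrm e^{-L}$.

The matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) bounds the probability of a relative eigenvalue deviation $\varepsilon\in(0,1)$ by $2D\exp(-c\varepsilon^2\mathrm e^L/m)$. The normalizing factor $N^{-1}\sum_xw_x$ is a diagonal entry of the same matrix. So for some $\varepsilon_m\to0$, with probability tending to one,
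$$\big|\|h\|_X^2-\|h\|^2\big|\le\varepsilon_m\|h\|^2\quad\text{for all }h\in V.\tag{6}$$

**Proof of (iii).** Put $u^\pm=\kappa(F_1\pm F_0)/2$ and $v=\kappa^2/(4L)$, so that $ATE=u^-$. By Theorem 1 and symmetry, $\lambda_\emptyset=\sigma^2-H=o(v)$, and $\lambda_S\le H/m$ for $S\ne\emptyset$. Thus $E\langle F_0,F_1\rangle^2=\sum_S\lambda_S^2=o(v^2)$.

Combining this with Theorem 1, (2) and Markov's inequality, we may choose $\varepsilon_m\to0$ so that, with probability tending to one,
$$\big|\|u^\pm\|^2/v-1\big|\le\varepsilon_m,\qquad \|2e-1\|_X\le L^{-1/4},\qquad E_XF_t^4\le L^{-2}\log L\quad(t=0,1).\tag{7}$$
Likewise $\operatorname{Var}u^-/v\to1$ in probability. Taylor's theorem gives $|\theta-\gamma_\theta u^-|\le C(F_0^2+F_1^2)$, so (7) implies
$$\|\theta-\gamma_\theta u^-\|_X^2=o(v).\tag{8}$$
Since $V$ contains the constants, (6) applies to variances as well as norms. This proves (iii). ∎

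### 6.5 Proof of Theorem 3

We work under $\Pi_0$. By Taylor's theorem, the Kullback–Leibler divergence between laws on $\{-1,1\}$ with means $y$ and $y'$ is at most
$$\frac{(y-y')^2}{2\{1-\max(y^2,y'^2)\}}.\tag{9}$$

**Proof of (i).** Call a DGP *typical* if it satisfies (6) and (7). All error terms below are uniform over typical DGPs. Put $v_j=(1/v+j/D)^{-1}$. Then $R_\theta=\gamma_\theta^2v_n$, while $nv=O(D)$ and $v_n\asymp v$.

**Step 1 (upper bound).** Write $\tilde T=2T-1$ and $\tilde Y=2Y-1$. Define
$$\hat u_j^-=\frac{vD}{jv+D}\sum_{i\le j}\tilde T_i\tilde Y_i\,\xi(X_i,\cdot),\qquad \hat u_j^+=\frac{vD}{jv+D}\sum_{i\le j}\tilde Y_i\,\xi(X_i,\cdot),$$
so that $\tilde\theta=\gamma_\theta\hat u_n^-$. We have
$$E(\tilde T\tilde Y\mid X)=u^-+(2e-1)u^+,\qquad E(\tilde Y\mid X)=u^++(2e-1)u^-.$$
By (7) and the Cauchy–Schwarz inequality,
$$E_X\{|2e-1|(F_0^2+F_1^2)\}=o(v).\tag{10}$$

Let $\alpha_j=jv/(jv+D)$. By (6) and (10), the mean of $\hat u_j^\pm$ is within $o(\sqrt v)$ of $\alpha_ju^\pm$ in norm. For $j\ge1$ its total variance is at most $\alpha_j^2D/j$, because $\|D\xi(x,\cdot)\|^2=D$. As $(1-\alpha_j)^2v+\alpha_j^2D/j=v_j$, we have
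$$E\|\hat u_j^\pm-u^\pm\|^2\le v_j+o(v)\quad\text{uniformly in }j\ge0.\tag{11}$$
With (6) and (8), this gives $\mathrm{iMSE}(\tilde\theta)\le\{1+o(1)\}R_\theta$.

**Step 2 (reduction for the lower bound).** Suppose the lower bound fails along a subsequence. By Fubini's theorem we can fix $(P_X,e)$ and a set $\mathcal A\subset K^2$, of probability bounded away from zero, on which the DGP is typical and $\mathrm{iMSE}(\hat\theta)\le(1-\varepsilon)R_\theta$. Let $(F_0,F_1)$ be uniform on $\mathcal A$. The pair $(u^+,u^-)$ is $\kappa/\sqrt2$ times an orthogonal transformation of $(F_0,F_1)$. Since $r^2\sim1/(2L)$,
$$\mathsf h(u^+,u^-)=D\log(2\pi \mathrm e v/D)+o(D).\tag{12}$$

**Step 3 (information in the sample).** Enlarge the data as follows. Couple $T_i$ with a fair coin $T_i'$, independent of $X_i$, such that $P(T_i\ne T_i'\mid X_i)=|e(X_i)-1/2|$. Record an outcome $Y_i'$ under $T_i'$. Set $Y_i=Y_i'$ if the treatments agree, and otherwise draw a fresh outcome under $T_i$.

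Mutual information is at most the prior average of the divergence from any fixed law for the data. Choose that law to have the true distribution of $(X_i,T_i,T_i')$ and to make the fresh outcomes fair coins. By (9) and (10), the fresh outcomes contribute $o(nv)=o(D)$.

Under this fixed law, give $2Y_{j+1}'-1$ the conditional mean
$$\hat u_j^+(X_{j+1})+(2T_{j+1}'-1)\hat u_j^-(X_{j+1}),$$
computed from the primed sample and truncated to $[-L^{-1/4},L^{-1/4}]$.

Where the true mean $y$ lies outside this interval, (9) is at most $CL^{1/2}y^4$, which contributes $o(v)$ by (7). Elsewhere, truncation can only reduce the prediction error. The primed sample has $e\equiv1/2$, so (6) and (11) bound the mean squared prediction error by $2v_j+o(v)$. This observation therefore contributes at most $v_j+o(v)$. Summing,
$$I\{(u^+,u^-);\text{data}\}\le\sum_{j<n}v_j+o(D)\le D\log(v/v_n)+o(D).\tag{13}$$

**Step 4 (contradiction).** By (12) and (13),
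$$\mathsf h(u^+,u^-\mid\text{data})\ge D\log(2\pi \mathrm e v_n/D)-o(D).$$
Project $\hat\theta/\gamma_\theta$ onto $V$ in the norm $\|\cdot\|_X$. By (6) and (8), this estimates $u^-$ with risk at most $\{1-\varepsilon+o(1)\}v_n$. By (11), $u^+$ can be estimated with risk at most $\{1+o(1)\}v_n$. Subadditivity of entropy and (3) now give
$$\mathsf h(u^+,u^-\mid\text{data})\le D\log(2\pi \mathrm e v_n/D)+\tfrac D2\log(1-\varepsilon)+o(D),$$
a contradiction. Applying this lower bound to $\tilde\theta$ completes the proof of (i).

**Proof of (ii).** Here $H\asymp1/m$ and $r^2\ge c/m$. The sample proportion in arm $t$ has mean squared error at most $C/\{nP(T=t)\}$ for $P(Y=1\mid T=t)$. This probability differs from $E_Xp_t$ by at most $(\operatorname{Var}_Xp_t)^{1/2}/P(T=t)$. The bounds in Section 6.4 and Lipschitz continuity give the rate for the crude estimator.

For the lower bound, fix $\eta>0$ and suppose that $\Pi_0\{\mathrm{iMSE}(\hat\theta)\le b/m\}\ge3\eta$ along a subsequence. Intersect this event with (6) and with $\{\operatorname{Var}F_1\le H/\eta\}$. We can then fix $(P_X,e,F_0)$ and an interval of length $1/m$ for $\bar F_1$ so that the remaining set $\mathcal A\subset K$ has probability at least $\eta/(2m)$. Let $F_1$ be uniform on $\mathcal A$.

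On $\mathcal A$, the squared $\|\cdot\|_X$-distance from $F_1$ to the midpoint of the interval is at most $C_\eta/m$. By (9),
$$I(F_1;\text{data})\le C_\eta n/m\le C'_\eta D.$$
Given $F_0$, the target $\theta(x)$ increases in $F_1(x)$ with derivative bounded away from zero. Truncating $\hat\theta$ to the range of this map, inverting it, and projecting onto $V$ in $\|\cdot\|_X$ gives an estimator of $F_1$ with risk at most $Cb/m$. Inequality (3) yields
$$\frac D2\log r^2-\log\frac{2m}\eta-C'_\eta D\le\frac D2\log\frac{Cb}m.$$
Since $D>m$ and $r^2\ge c/m$, the number $b$ is bounded below by a positive constant that depends on $\eta$ but not on $m$. Thus $1/\mathrm{iMSE}(\hat\theta)=O_P(m)$. ∎
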